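\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Corners of Hermitian Matrices with a General Spectrum\\ and Their Asymptotic Distance to the GUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be the $N\times N$ corner of a fixed Hermitian $M\times M$ matrix $A$ conjugated by a Haar unitary. The Jacobi Unitary Ensemble on a general interval, with integer parameters, arises from matrices $A$ with two eigenvalues. We compute the total variation distance from $X$ to the Gaussian Unitary Ensemble, with an error that tends to zero as $N\to\infty$, uniformly in $M>N$ and in $A$. It equals the distance between two explicit Gaussian product measures determined by the Chebyshev moments of $A$. This gives a necessary and sufficient condition for a large corner to be Gaussian. If the rescaled spectrum is bounded and its moments first differ from those of the semicircle law, by a fixed amount, in degree $k\ge3$, then the transition occurs at $N\asymp M^{1-2/k}$, and we find its profile. We also obtain the profiles for the zero-mean Jacobi ensemble and for complex Wishart matrices with arbitrary real weights.
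\end{abstract}

\section{Introduction and main results}

\subsection{Corners of a matrix with a general spectrum}

Fix integers $M>N$ and a Hermitian $M\times M$ matrix $A$. Let $U$ consist of the first $N$ columns of a Haar unitary matrix of size $M$. We call $X=U^*AU$ the \emph{corner} of $A$ and denote its law by $\PP_{A,N}$. Let $\QQ_N$ be the Gaussian Unitary Ensemble (GUE), with density proportional to $e^{-\tr X^2/2}$. The total variation distance is $\dtv(\PP,\QQ)=\sup_F|\PP(F)-\QQ(F)|$. We do not normalize $A$, so any shift or rescaling of $X$ can be absorbed into it.

Let $T_k$ be the Chebyshev polynomials, $T_k(\cos\theta)=\cos k\theta$. For a Hermitian matrix $Y$ of size $n$ put
\begin{equation}
\xi_k(Y)=2\tr T_k\Bigl(\frac{Y}{2\sqrt n}\Bigr)+n\,\delta_{k,2},\qquad k\ge1 .
\end{equation}
These numbers measure the deviation of the spectrum of $Y/\sqrt n$ from the semicircle law on $[-2,2]$.

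\paragraph{Notation.}
We write
\begin{equation}
t=\frac NM,\qquad m_k=t^{k/2}\xi_k(A),\qquad \sigma^2=\sigma(A,N)^2=\sum_{k\ge1}\frac{m_k^2}{k}\in[0,\infty].
\end{equation}
With $\mathcal N(m,v)$ the normal law of mean $m$ and variance $v$, define two measures on real sequences $(\eta_1,\eta_2,\dots)$:
\begin{equation}
\Gamma_{A,N}=\bigotimes_{k\ge1}\mathcal N\bigl(m_k,\,k(1-t^k)\bigr),\qquad
\Gamma_0=\bigotimes_{k\ge1}\mathcal N(0,k).
\end{equation}

\begin{thm}
\label{thm:main}
With the inner supremum taken over all Hermitian $M\times M$ matrices,
\begin{equation}
\lim_{N\to\infty}\ \sup_{M>N}\ \sup_A\
\bigl|\dtv(\PP_{A,N},\QQ_N)-\dtv(\Gamma_{A,N},\Gamma_0)\bigr|=0 .
\end{equation}
\end{thm}

The spectrum may have large multiplicities, outliers or many different scales, and $N$ may be comparable to $M$ or arbitrarily small relative to it. In particular, as $N\to\infty$,
\begin{equation}
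\dtv(\PP_{A,N},\QQ_N)\to0\quad\Longleftrightarrow\quad N/M\to0\ \text{ and }\ \sigma\to0 .
\end{equation}
Section~\ref{sec:cor} derives this criterion and the thresholds $M^{1/3},M^{1/2},M^{3/5},\dots$, and treats the Jacobi and Wishart ensembles.

\subsection{Comparing two spectra}

The proof also measures how well a corner distinguishes between two matrices, provided that $\sigma$ is bounded for both.

\begin{thm}
\label{thm:pair}
Fix $\varepsilon>0$ and $S<\infty$. Let $N\to\infty$ and $N/M\le1-\varepsilon$. Uniformly over Hermitian $M\times M$ matrices $A,A'$ with $\sigma(A,N),\sigma(A',N)\le S$,
\begin{equation}
\dtv(\PP_{A,N},\PP_{A',N})=\erf\sqrt{\frac18\sum_{k\ge1}\frac{t^k\bigl(\xi_k(A)-\xi_k(A')\bigr)^2}{k(1-t^k)}}+o(1).
\end{equation}
\end{thm}

\subsection{Motivation and the plan of the paper}

Our starting point is the work of Sushkov \cite{Sus}, which extends the genus expansion of Gisonni, Grava and Ruzza \cite{GGR} to the Jacobi Unitary Ensemble on $[p,q]$. For integers $\alpha,\beta\ge0$ this ensemble is the corner of a matrix $A$ with $N+\alpha$ eigenvalues $q$ and $N+\beta$ eigenvalues $p$. The Schur--Selberg formula of \cite{Sus} then reads
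\begin{equation}
\label{eq:schur}
\langle s_\lambda(X)\rangle=r_\lambda\,s_\lambda(A),\qquad r_\lambda=\prod_{\square\in\lambda}\frac{N+c(\square)}{M+c(\square)},
\end{equation}
where $c(\square)$ is the content of a box. Sushkov shows that the symmetric zero-mean ensemble tends to the GUE as $\alpha/N\to\infty$, term by term in the genus expansion. He also observes that the interval enters \eqref{eq:schur} only through the alphabet $A$. We ask for which alphabets, and up to which size $N$, the Gaussian limit holds for the whole law of the matrix.

The closest earlier result for general $A$ that we know is due to E.~Meckes and M.~Meckes \cite[Theorem 7]{MM}. For traceless $A$ they bound the Wasserstein distance from the normalized corner to the GUE by $18N^2\sqrt M\,\|A\|^2/\|A\|_{\HS}^2$. This bound can be small only when $N\ll M^{1/4}$.

Total variation results exist for special models. For real Wishart matrices the Gaussian threshold was found in \cite{BDER,JL}, and its profile by R\'acz and Richey \cite{RR}. Brennan, Bresler and Huang \cite{BBH} found the threshold for the off-diagonal entries when the summands have unequal positive weights. The exponents $1-2/k$ appear in the work of Ch\'etelat and Wells \cite{CW}, where they separate successive non-Gaussian approximations of a Wishart matrix. Corners of the circular orthogonal ensemble are treated in \cite{SMG}. These models have an elementary matrix density or are sums of independent terms. A general corner has neither property.

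The form of $\Gamma_{A,N}$ is suggested by central limit theorems. If $A$ is itself drawn from the GUE, then $\xi_k(A)$ and $\xi_k(X)$ become jointly normal, with variance $k$ and correlation $t^{k/2}$ \cite{Joh,Bor}. Likelihood ratios governed by linear statistics are also familiar from spiked models \cite{OMH}. A central limit theorem, however, bounds the total variation distance only from below. The main work here is to show that the matrix carries no further information.

\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} recalls Hermite asymptotics, the correlation kernel of a corner, and the Gaussian model of symmetric functions. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:cor} gives its special cases. Theorem~\ref{thm:pair} is proved in Section~\ref{sec:pair}. We close with open problems in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

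Both matrix laws are unitarily invariant, so their distance equals the distance between the laws of their eigenvalues. We use the same symbols for the latter. Throughout,
\[
d=M-N,\qquad \varrho=M/\sqrt N,\qquad L_0=\lceil\log^3N\rceil,\qquad L=\lceil\log^5N\rceil .
\]

\subsection{Hermite polynomials}

Let $\gamma$ be the standard normal density and $h_n$ its orthonormal polynomials, so that
\begin{equation}
\label{eq:hermite}
xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1},\quad h_n'=\sqrt n\,h_{n-1},\quad (h_n\gamma)'=-\sqrt{n+1}\,h_{n+1}\gamma .
\end{equation}
Put $\psi_n=h_n\sqrt\gamma$ and $g_n(w)=\int h_n(a)\gamma(a)(w-a)^{-1}\dif a$.

We use the Plancherel--Rotach asymptotics \cite{Olv,DKMVZ} in the following form. Write $w=\sqrt n(\zeta+\zeta^{-1})$ with $|\zeta|\le1$, and $E_n=(\sqrt n/\zeta)^ne^{n\zeta^2/2}$. Then
\begin{equation}
\label{eq:PR0}
h_n(w)=\frac{E_n\,(1+O(1/n))}{\sqrt{n!}\,\sqrt{1-\zeta^2}},\qquad
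g_n(w)=\frac{\sqrt{n!}\,\zeta\,(1+O(1/n))}{\sqrt n\,E_n\sqrt{1-\zeta^2}} .
\end{equation}
The first formula is uniform when $w/\sqrt n$ stays a fixed distance from $[-2,2]$. The second is uniform in either closed half-plane when $w/\sqrt n$ stays a fixed distance from $\pm2$.

A coordinate that remains useful as $t\to0$ is given by
\begin{equation}
w=\varrho\,(z^{-1}+tz),\qquad 0<|z|\le t^{-1/2},\qquad E(z)=(\varrho/z)^Me^{Nz^2/2}=E_M .
\end{equation}
If $\mathrm{sc}$ is the semicircle law on $[-2\sqrt M,2\sqrt M]$, then
\begin{equation}
\label{eq:potential}
\log|E(z)|=M\int\log|w-a|\,\mathrm{sc}(\dif a),\qquad \frac{\dif\log E}{\dif w}=\sqrt N\,z .
\end{equation}
At fixed $w$ we have $\partial_n\log E_n=\log(\sqrt n/\zeta)$, and $\partial_n\log\zeta=O(1/n)$ in the regions above. Hence, for $|l|\le L$ and with relative error $O(L^2/M)$,
\begin{equation}
\label{eq:PR}
h_{M+l}(w)\simeq\frac{E(z)\,(\sqrt t\,z)^{-l}}{\sqrt{M!}\,\sqrt{1-tz^2}},\qquad
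g_{M+l}(w)\simeq\frac{\sqrt{M!}\,(\sqrt t\,z)^{l+1}}{\sqrt M\,E(z)\sqrt{1-tz^2}} .
\end{equation}

Finally, set
\[
N_+=N+N^{1/3}\sqrt{\log N},\qquad J=\bigl(-2\sqrt{N_+},\,2\sqrt{N_+}\bigr).
\]
The Harer--Zagier recursion gives $\int\tr X^{2k}\dif\QQ_n\le C(4n)^k$ for $k=\lfloor n^{2/3}\rfloor$; see \cite[Section 3.3]{AGZ}. Markov's inequality with $n=N+L$ yields
\begin{equation}
\label{eq:edge}
\sum_{n<N+L}\int_{\mathbb R\setminus J}\psi_n(x)^2\,\dif x\longrightarrow0 .
\end{equation}

\subsection{The correlation kernel of a corner}

Let $\chi(w)=\det(w-A)$, and suppose for now that the eigenvalues $a_1<\dots<a_M$ are distinct. By Olshanski's theorem \cite{Ols}, the eigenvalues of $X$ have density proportional to $\prod_{i<j}(x_j-x_i)\det[f_i(x_j)]_{i,j=1}^N$, where $f_i$ is the B-spline with knots $a_i,\dots,a_{i+d}$. These splines form a basis of the space of functions
\[
f_P(x)=\sum_j\frac{P(a_j)}{\chi'(a_j)}\frac{(a_j-x)_+^{d-1}}{(d-1)!},\qquad \deg P<N .
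\]
Taylor's formula gives $\int f_PF^{(d)}\dif x=\sum_jP(a_j)F(a_j)/\chi'(a_j)$ for every polynomial $F$. Let $\ell_j$ be the Lagrange basis polynomials for the nodes $a_j$, and put
\begin{equation}
K_A(x,y)=\sum_j\frac{(a_j-x)_+^{d-1}}{(d-1)!}\,\ell_j^{(d)}(y).
\end{equation}
As a function of $x$ this is $f_P$ with $P(w)=\partial_y^d\frac{\chi(y)-\chi(w)}{y-w}$. It has degree less than $N$ in $y$, and it reproduces polynomials of degree less than $N$. The eigenvalue density is therefore $\frac1{N!}\det[K_A(x_i,x_j)]$. This kernel is due to Metcalfe \cite{Met}.

Define a linear map $\mathcal T$ on products of a Cauchy transform and a polynomial by
\begin{equation}
\mathcal T\Bigl[F(v)\int\frac{\nu(\dif a)}{w-a}\Bigr](x,y)=F^{(d)}(y)\int\frac{(a-x)_+^{d-1}}{(d-1)!}\,\nu(\dif a).
\end{equation}
Partial fractions and the Christoffel--Darboux formula give
\begin{equation}
\label{eq:D}
\begin{aligned}
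D_A&:=\sum_j\frac{\ell_j(v)}{w-a_j}=\frac{1-\chi(v)/\chi(w)}{w-v},\\
D_0&:=\sum_{n<M}g_n(w)h_n(v)=\frac{1-G(w,v)}{w-v},
\end{aligned}
\end{equation}
where $G(w,v)=\sqrt M\bigl(g_{M-1}(w)h_M(v)-g_M(w)h_{M-1}(v)\bigr)$. Clearly $\mathcal TD_A=K_A$. From \eqref{eq:hermite} we obtain $\mathcal TD_0=\gamma(x)\sum_{n<N}h_n(x)h_n(y)$, the GUE kernel. We also obtain, for $i\ge0$ and $0\le j<N$,
\begin{equation}
\label{eq:Thook}
\mathcal T\bigl[g_{M+i}(w)h_{M-1-j}(v)\bigr]=\sqrt{r_{ij}}\;\gamma(x)h_{N+i}(x)h_{N-1-j}(y).
\end{equation}
Here $r_{ij}=\prod_{c=-j}^i\frac{N+c}{M+c}$ is the weight \eqref{eq:schur} of the hook with arm $i$ and leg $j$.

\subsection{Symmetric functions and Gaussian measures}

The Hellinger affinity bounds $1-\dtv$ from above and is multiplicative. Computing it for normal laws gives
\begin{equation}
\label{eq:affinity}
1-\dtv(\Gamma_{A,N},\Gamma_0)\le\Bigl(\frac{2\sqrt{1-t}}{2-t}\Bigr)^{1/2}e^{-\sigma^2/8}.
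\end{equation}
If $\sigma<\infty$, then $\Gamma_{A,N}$ has a density $\tau_A$ with respect to $\Gamma_0$. More generally, let $\tau$ be the density of $\bigotimes_k\mathcal N(m_k,k(1-\rho_k))$, where $0\le\rho_k\le t^k$, and let $\tau'$ be a second density of this form. A Gaussian integral gives, in $L^2(\Gamma_0)$,
\begin{equation}
\label{eq:inner}
(\tau,\tau')=\prod_k(1-\rho_k\rho_k')^{-1/2}\exp\frac{2m_km_k'-\rho_k'm_k^2-\rho_km_k'^2}{2k(1-\rho_k\rho_k')} .
\end{equation}

We identify the power sum $p_\mu$ with the Wick product ${:}\eta_{\mu_1}\eta_{\mu_2}\cdots{:}$. The Schur functions then form an orthonormal basis of $L^2(\Gamma_0)$, and multiplication by $\eta_k$ becomes $p_k+k\,\partial/\partial p_k$. The functional $\Lambda(f)=(\tau_A,f)$ satisfies
\begin{equation}
\label{eq:Lambda}
\Lambda\Bigl(\exp\sum_k\frac{c_kp_k}k\Bigr)=\exp\sum_k\Bigl(\frac{m_kc_k}k-\frac{t^kc_k^2}{2k}\Bigr).
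\end{equation}
Put $\phi(z)=\sum_km_kz^k/k$, and define $\mathcal B$ and $\kappa_{ij}$ by
\begin{equation}
\label{eq:kappa}
\mathcal B(z,u)=e^{\phi(z)-\phi(u)}\frac{\sqrt{(1-tz^2)(1-tu^2)}}{1-tzu},\qquad
\frac{\mathcal B(z,u)-1}{z-u}=\sum_{i,j\ge0}\kappa_{ij}z^iu^j .
\end{equation}

\begin{lemma}
\label{lem:giambelli}
If $\lambda=(i_1,\dots,i_n\,|\,j_1,\dots,j_n)$ in Frobenius notation, then
\[
\Lambda(s_\lambda)=(-1)^{j_1+\dots+j_n}\det[\kappa_{i_aj_b}]_{a,b=1}^n .
\]
In particular, $\sum_{i,j}\kappa_{ij}^2\le\|\tau_A\|_2^2$.
\end{lemma}

\begin{proof}
We follow the generating function argument of \cite{BOS}. Let $H(z)=\exp\sum_kp_kz^k/k$. By \eqref{eq:Lambda},
\begin{multline*}
\Lambda\Bigl(\prod_a\frac{H(z_a)}{H(u_a)}\Bigr)=\prod_ae^{\phi(z_a)-\phi(u_a)}\sqrt{(1-tz_a^2)(1-tu_a^2)}\\
\times\frac{\prod_{a<b}(1-tz_az_b)(1-tu_au_b)}{\prod_{a,b}(1-tz_au_b)} .
\end{multline*}
Multiply by $\det[(z_a-u_b)^{-1}]$ and use the Cauchy determinant in the variables $z_a^{-1}+tz_a$ and $u_b^{-1}+tu_b$. The result is
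\[
\Lambda\det\Bigl[\frac{H(z_a)/H(u_b)}{z_a-u_b}\Bigr]=\det\Bigl[\frac{\mathcal B(z_a,u_b)}{z_a-u_b}\Bigr].
\]
This holds for minors of all sizes, so it survives subtracting the scalar matrix $[(z_a-u_b)^{-1}]$ inside both determinants. Now use the expansion
\[
\frac{H(z)/H(u)-1}{z-u}=\sum_{i,j}s_{(i|j)}z^i(-u)^j
\]
and Giambelli's formula $s_\lambda=\det[s_{(i_a|j_b)}]$ \cite[I.3]{Mac}, and compare coefficients.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Fix $\varepsilon>0$ and $S<\infty$. Call $(A,N)$ \emph{admissible} if $t\le1-\varepsilon$ and $\sigma\le S$. In Sections~\ref{subs:char}--\ref{subs:gauss} we assume admissibility and take $N$ large. There the positive constants $c,C$ depend only on $\varepsilon$ and $S$, and all error terms are uniform. By \eqref{eq:inner} and Lemma~\ref{lem:giambelli}, both $\|\tau_A\|_2$ and $\sum\kappa_{ij}^2$ are bounded.

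We first estimate $\chi$ and show that $K_A$ is close on $J$ to a low-rank perturbation of the GUE kernel. We then turn this into an approximation of the density and compare it with $\tau_A$. Section~\ref{subs:general} removes the admissibility assumption.

\subsection{The characteristic polynomial}
\label{subs:char}

Let $\omega$ run over the $2M$ roots of the equations $\omega^2-(a_j/\varrho)\omega+t=0$. Nonreal roots have modulus $\sqrt t$. For every $A$ the definitions give
\begin{equation}
\label{eq:roots}
m_k=\sum_\omega\omega^k+N\delta_{k,2},\qquad \sum_\omega|\omega|^2\le m_2+3N,\qquad |\omega|\le\max\bigl(\|A\|/\varrho,\sqrt t\bigr),
\end{equation}
and
\begin{equation}
\label{eq:chi}
\phi(z)=\frac{Nz^2}2-\sum_\omega\log(1-\omega z),\qquad \chi(w)=E(z)e^{-\phi(z)} .
\end{equation}
This continues $\phi$ analytically to all nonreal $z$ with $|z|<t^{-1/2}$.

\begin{lemma}
\label{lem:phi}
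The following estimates hold.
\begin{enumerate}
\item[(a)] All roots satisfy $|\omega|\le1-c/\log N$, and $|m_k|\le CNe^{-ck/\log N}$.
\item[(b)] If $|z|\le1+1/L_0$, then $|\phi(z)|\le C\sqrt{\log\log N}$.
\item[(c)] Fix $c_1>0$. If $1+1/L\le|z|\le\min\bigl(1/c_1,(1-c_1)/\sqrt t\bigr)$ and $|\re z|\le1+1/(2L)$, then $|\phi(z)|+|\phi'(z)|\le N^{1-c}$, where $c$ also depends on $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\omega_*=\max|\omega|$. For the first claim we may assume that it is attained at a real root. For even $k$ we then have $m_k\ge\omega_*^k-2Nt^{k/2-1}$. The subtracted term is at most $1/4$ once $k\ge k_0=\lceil C\log N\rceil$. If $\omega_*^{bk_0}\ge1/2$, then $m_k\ge1/4$ for all even $k\in[k_0,bk_0]$, so $\sigma^2\ge\frac1{32}\log b-o(1)$. This is impossible when $b$ is a large constant. Hence $\omega_*\le2^{-1/(bk_0)}$. The second claim follows because $|m_k|\le CN\omega_*^{k-2}$ for $k\ge3$.

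(b) The terms of $\phi$ with $k>L_0$ contribute $o(1)$ by (a). By Cauchy--Schwarz the others contribute at most $e\sigma(1+\log L_0)^{1/2}$.

(c) Write $\phi(z)=m_1z+Nz^2/2-\sum_\omega\bigl(\log(1-\omega z)+\omega z\bigr)$. Consider the region where $|\im z|\ge1/N$ and $|z|\le\min\bigl(2/c_1,(1-c_1/2)/\sqrt t\bigr)$. There each $\omega z$ is bounded and lies at distance at least $c/N$ from $[1,\infty)$. Each summand is thus $O(|\omega|^2\log N)$, and $|\phi|\le CN\log N$.

Let $z$ be as in (c) and put $\delta=|z|-1$. Then $|\im z|\ge\sqrt\delta$. For a small constant $c_2$, the $c_2\delta$-neighbourhood of the segment $[z/|z|,z]$ lies in the region just considered. Its shape is fixed up to similarity. It contains the disc of radius $c_2\delta/4$ centred at $(1-c_2\delta/2)z/|z|$, on which (b) applies. The two-constants theorem therefore gives $|\phi|\le N^{1-c}$ within distance $c_2\delta/2$ of $z$. Cauchy's estimate gives the bound on $\phi'$, with a smaller $c$.
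\end{proof}

By (b), $|\mathcal B|\le N^{o(1)}$ for $|z|,|u|\le1+1/L_0$. Cauchy's estimate on the circles $|z|=1+1/L_0$ and $|u|=1+1/(2L_0)$ yields
\begin{equation}
\label{eq:kappadecay}
|\kappa_{ij}|\le N^{o(1)}\bigl(1+\tfrac1{2L_0}\bigr)^{-i-j}.
\end{equation}

\subsection{Approximation of the kernel}

\begin{lemma}
\label{lem:kernel}
If $A$ has distinct eigenvalues, then for all $x,y\in J$
\[
\Bigl|\sqrt{\tfrac{\gamma(y)}{\gamma(x)}}\,K_A(x,y)-\sum_{n<N}\psi_n(x)\psi_n(y)-\sum_{i,j<L}\kappa_{ij}\psi_{N+i}(x)\psi_{N-1-j}(y)\Bigr|\le N^{-2/3}.
\]
\end{lemma}

\begin{proof}
By the symmetry $(A,x,y)\mapsto(-A,-x,-y)$ and continuity, we may assume $x>0$. By \eqref{eq:Thook}, the expression to be bounded is $e^{(x^2-y^2)/4}\,\mathcal TR(x,y)$, where
\[
R(w,v)=D_A-D_0-\sum_{i,j<L}\kappa_{ij}r_{ij}^{-1/2}g_{M+i}(w)h_{M-1-j}(v).
\]
This function is a polynomial in $v$ and is $O(w^{-M-1})$ at infinity. Hence
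\begin{equation}
\label{eq:double}
\mathcal TR(x,y)=\frac d{(2\pi\mathrm i)^2}\int_{\mathcal C}\oint\frac{(w-x)^{d-1}}{(v-y)^{d+1}}\,R(w,v)\,\dif v\,\dif w ,
\end{equation}
where $\mathcal C$ passes through $x$ and encircles $(x,\infty)$. The inner integral is over any circle centred at $y$, and the radius may depend on $w$. We write $z$ and $u$ for the coordinates of $w$ and $v$.

\emph{Step 1: cancellation near the unit disc.}
Let $|z|,|u|\le1+1/L$, and put
\[
\mathcal M=\frac{E(u)}{E(z)}\frac{zu}{\varrho\sqrt{(1-tz^2)(1-tu^2)}},\qquad
\widetilde G=G\,\frac{E(z)}{E(u)}\frac{\sqrt{(1-tz^2)(1-tu^2)}}{1-tzu}.
\]
Since $w-v=\varrho(u-z)(1-tzu)/(zu)$, formulas \eqref{eq:D} and \eqref{eq:chi} give
\[
D_A-D_0=\mathcal M\,\frac{\mathcal B-\widetilde G}{z-u}.
\]
As a function of $u$, $\widetilde G$ is holomorphic on $|u|\le1+c$. It equals $1+O(L^2/M)$ there by \eqref{eq:PR}, and it equals $1$ at $u=z$ because $G(w,w)=1$. By the maximum principle, $(\widetilde G-1)/(z-u)=O(L^2/M)$.

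Next, $r_{ij}=t^{i+j+1}(1+O(L^2/N))$ for $i,j<L$, so \eqref{eq:PR} gives
\[
r_{ij}^{-1/2}g_{M+i}(w)h_{M-1-j}(v)=\mathcal M\,z^iu^j\bigl(1+O(L^2/N)\bigr).
\]
By \eqref{eq:kappadecay}, the terms of \eqref{eq:kappa} with $\max(i,j)\ge L$ sum to $O(1/N)$. Therefore
\begin{equation}
\label{eq:cancel}
|R(w,v)|\le N^{-1+o(1)}\,\frac{|z|}\varrho\,\frac{|E(u)|}{|E(z)|}\qquad(|z|,|u|\le1+1/L).
\end{equation}

\emph{Step 2: the contour $\mathcal C$.}
Put $Z=\sqrt Nz$ and $s=|Z|^2$, so that $w=Z+M/Z$. A direct computation gives
\begin{equation}
\label{eq:moduli}
\begin{aligned}
|w-x|^2&=\frac{(M-s)^2}s+(2\re Z-x)\Bigl(\frac{2M}s\re Z-x\Bigr),\\
|E(z)|&=(M/\sqrt s)^M\,e^{(\re Z)^2-s/2}.
\end{aligned}
\end{equation}
Define $\Psi(s)=d\log(M-s)+\frac N2\log s+\frac s2-M\log M$. Then
\begin{equation}
\label{eq:Psi}
\frac{|w-x|^d}{|E(z)|}=e^{\Psi(s)-x^2/4}\ \text{ if }\re Z=\frac x2,\qquad
\Psi'(s)=(N-s)\Bigl(\frac1{M-s}+\frac1{2s}\Bigr).
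\end{equation}
Thus $\Psi$ is largest at $s=N$. Define $s_1\in(N,M)$ by $\Psi(s_1)=\Psi(N)-2N$. The formula for $\Psi'$ gives $(1+c)N\le s_1\le CN$. The formula for $\Psi$ then gives $d\log\frac d{M-s_1}\le CN$, so $s_1\le(1-c)M$.

We take $\mathcal C$ symmetric about the real axis. Its half with $\im Z\ge0$, which lies in the closed lower $w$-half-plane, has four pieces:
\begin{enumerate}
\item[(i)] the real segment $0<Z\le x/2$, on which boundary values of $g_n$ are used;
\item[(ii)] the line $\re Z=x/2$, up to the point where $s=s_1$;
\item[(iii)] the arc $s=s_1$, along which $\re Z$ decreases to $xs_1/(M+s_1)$, so that it ends at a point $w_1$ with $\re w_1=x$;
\item[(iv)] the vertical segment from $w_1$ to $x$ in the $w$-plane.
\end{enumerate}
By Lemma~\ref{lem:phi}(a), all $a_j$ lie to the left of piece (i). The formula \eqref{eq:PR} for $g_{M+l}$ applies on the whole contour. Call a point of $\mathcal C$ \emph{inner} if it lies on (i) or (ii), or on their reflections, and has $|z|\le1+1/L$. Call all other points \emph{outer}. On (i)--(iii) we have $|\dif w|/|w-x|\le C|\dif z|/|z|$.

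Along (i),
\[
\frac{\dif}{\dif Z}\log\frac{(w-x)^d}{E(z)}=\Bigl(\frac M{Z^2}-1\Bigr)\frac{(Z-x/2)^2+N-x^2/4}{w-x}.
\]
With $\Delta=N_+-N$, this is negative only if $x^2/4>N$ and $|Z-x/2|<\sqrt\Delta$. It is then at least $-C\Delta/\sqrt N$. So on (i) the ratio exceeds its value at $Z=x/2$ by a factor at most $\exp(C\Delta^{3/2}/\sqrt N)=N^{o(1)}$. Together with \eqref{eq:Psi}, this proves
\begin{equation}
\label{eq:innerint}
\int_{\mathrm{inner}}\frac{|w-x|^{d-1}|z|}{|E(z)|}\,|\dif w|\le N^{o(1)}e^{\Psi(N)-x^2/4}.
\end{equation}

Put $\mathfrak a(w)=|\chi(w)|^{-1}+\max(1,|z|)^L|E(z)|^{-1}$. We claim that
\begin{equation}
\label{eq:outerint}
\int_{\mathrm{outer}}|w-x|^{d-1}\mathfrak a(w)\,|\dif w|\le e^{-\sqrt N}e^{\Psi(N)-x^2/4}.
\end{equation}
On the outer part of (ii), $\Psi(s)\le\Psi(N)-cN/L^2$. On (iii), the product in the first line of \eqref{eq:moduli} is nonpositive, so
\[
|w-x|^d/|E(z)|\le e^{\Psi(s_1)}\le e^{\Psi(N)-x^2/4-N/2}.
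\]
On both parts Lemma~\ref{lem:phi}(c) gives $\mathfrak a(w)\le2e^{N^{1-c}}/|E(z)|$. This proves the required bound for them.

On (iv), put $Y=|\im w|$ and $Y_1=|\im w_1|\asymp\varrho$. The slope
\[
\frac{\dif\log|\chi(w)|}{\dif\log Y}=\sum_j\frac{Y^2}{Y^2+(x-a_j)^2}=Y\Bigl|\im\frac{\chi'(w)}{\chi(w)}\Bigr|
\]
increases with $Y$. At $w_1$, by \eqref{eq:potential}, \eqref{eq:chi} and Lemma~\ref{lem:phi}(c), it equals
\[
Y_1|\im Z|+O(N^{1-c})\le M-s_1+O(N^{1-c})\le d-1-L .
\]
Hence $|\chi(w)|\ge|\chi(w_1)|(Y/Y_1)^{d-1-L}$. By \eqref{eq:potential}, the same argument applies to $E$, and also $|z|\le\varrho/Y$. It follows that on (iv) the integrand of \eqref{eq:outerint} is at most $C^L$ times its value at $w_1$. This completes the proof of \eqref{eq:outerint}.

\emph{Step 3: the circle.}
For $n\in\{N_+,N_++1\}$ consider the circle $v=y+\varrho_ne^{\mathrm i\theta}$, where $\varrho_n=(M-n)/\sqrt n$. It passes through the point whose coordinate $u_*$ satisfies $N|u_*|^2=n$, $\sqrt N\re u_*=y/2$ and $\im u_*>0$. Let $\theta_*$ be the corresponding angle. At this point $(v-y)\sqrt Nu_*=M-n$ is real, so $\theta_*$ is a critical point of $\log|E|$ by \eqref{eq:potential}. Since $\Psi(n)=\Psi(N)+o(1)$, \eqref{eq:Psi} gives
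\begin{equation}
\label{eq:peak}
|E(u_*)|\le2\varrho_n^d\,e^{y^2/4-\Psi(N)} .
\end{equation}

For real $a$, the second derivative of $\log|v-a|$ with respect to $\cos\theta$ is $-2\varrho_n^2(a-y)^2/|v-a|^4$. Integrating against $M\,\mathrm{sc}(\dif a)$ shows that the second derivative of $\log|E|$ is at most $-cM^2/\varrho^2=-cN$. Therefore
\[
|E(u)|\le|E(u_*)|\,e^{-cN(\cos\theta-\cos\theta_*)^2}.
\]
Call the set $|\cos\theta-\cos\theta_*|\le N^{-2/5}$ the \emph{window}. It lies within angle $O(N^{-1/5})$ of $\pm\theta_*$, so $|u|=1+O(N^{-1/5})$ on it.

Let $F$ be $\chi$, or one of the polynomials $\sqrt{M!}\,t^{-j/2}h_{M-j}$ with $0\le j\le L$. On the window, $\log|F(v)/E(u)|=o(\log N)$ by Lemma~\ref{lem:phi}(b) and \eqref{eq:PR}. Since $F$ has only real zeros, $\log|F|$ is concave in $\cos\theta$. It is smaller at distance $N^{-2/5}$ from $\cos\theta_*$ than at $\cos\theta_*$, so it keeps decreasing beyond the window. Writing $\mathfrak b(v)=\max_F|F(v)|$, we get
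\begin{equation}
\label{eq:b}
\frac{\mathfrak b(v)}{|E(u_*)|}\le
\begin{cases}N^{o(1)}&\text{on the window},\\ e^{-cN^{1/5}}&\text{off the window}.\end{cases}
\end{equation}

\emph{Step 4: conclusion.}
The two radii $\varrho_n$ differ by at least $c\varrho/N$.Also, $|w-v|\ge c\varrho/|z|$ when $|z|$ is small. For each $w\in\mathcal C$ we can therefore choose $n$ so that $|w-v|^{-1}\le CN\min(1,|z|)/\varrho$ on the whole circle. Use $D_A-D_0=(G-\chi(v)/\chi(w))/(w-v)$ and bound the terms of $R$ separately, by \eqref{eq:PR} and \eqref{eq:kappadecay}. This gives
\[
|R(w,v)|\le N^2\varrho^{-1}\min(1,|z|)\,\mathfrak a(w)\,\mathfrak b(v).
\]
Note that $d/\varrho\le\sqrt N$, and that $\mathfrak a(w)\le N^{o(1)}/|E(z)|$ at inner points. By \eqref{eq:innerint}--\eqref{eq:b}, the part of \eqref{eq:double} where $w$ is outer or $v$ is off the window is at most $e^{-cN^{1/5}}e^{(y^2-x^2)/4}$.

On the remaining part we use \eqref{eq:cancel}, \eqref{eq:innerint} and \eqref{eq:peak}. Its contribution is at most
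\[
\sqrt N\cdot N^{-1+o(1)}\cdot N^{-1/5}\,e^{(y^2-x^2)/4}=N^{-7/10+o(1)}e^{(y^2-x^2)/4}.
\]
This proves the lemma.
\end{proof}

\subsection{From the kernel to the density}

For partitions with at most $N$ rows, the functions
\[
H_\lambda(x)=\frac{\det[h_{\lambda_a+N-a}(x_b)]_{a,b=1}^N}{\det[h_{N-a}(x_b)]_{a,b=1}^N}
\]
are orthonormal in $L^2(\QQ_N)$. Define $\mathcal U:L^2(\Gamma_0)\to L^2(\QQ_N)$ by $\mathcal Us_\lambda=H_\lambda$, with $\mathcal Us_\lambda=0$ if $\lambda$ has more than $N$ rows. Define $\mathcal U_L$ in the same way, but keep only diagrams contained in the $L\times L$ square. Both maps are contractions.

\begin{lemma}
\label{lem:density}
The total variation norm of the signed measure $\PP_{A,N}-(\mathcal U_L\tau_A)\,\QQ_N$ tends to zero.
\end{lemma}

\begin{proof}
First let the eigenvalues of $A$ be distinct. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto $\mathcal H=\operatorname{span}(\psi_0,\dots,\psi_{N-1})$. For a linear map $B:\mathcal H\to\mathcal H^\perp$ put
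\[
\Omega(B)=(N!)^{-1/2}\det\bigl[(\psi_{N-a}+B\psi_{N-a})(x_b)\bigr]_{a,b=1}^N .
\]
The GUE density is $\Omega(0)^2$, and $(\Omega(B),\Omega(B'))=\det(1+B^*B')$ in $L^2(\mathbb R^N)$. Determinants are Lipschitz in the trace norm on bounded sets. Hence $\Omega$ is uniformly continuous on bounded sets in the Hilbert--Schmidt norm, with a modulus independent of $N$.

Take $B\psi_{N-1-j}=\sum_{i<L}\kappa_{ij}\psi_{N+i}$ for $j<L$, and $B=0$ on the other basis vectors. Then $\|B\|_{\HS}\le C$. Expanding the determinant multilinearly and using Lemma~\ref{lem:giambelli} gives
\begin{equation}
\label{eq:OmegaB}
\Omega(B)=(\mathcal U_L\tau_A)\,\Omega(0).
\end{equation}

Since $|J|N^{-2/3}\to0$, Lemma~\ref{lem:kernel} on the diagonal and \eqref{eq:edge} give $\int_JK_A(x,x)\dif x=N-o(1)$. The expected number of eigenvalues outside $J$ thus tends to zero, and $\PP_{A,N}(J^N)\to1$.

Write $\sqrt{\gamma(y)/\gamma(x)}\,K_A(x,y)=\sum_{n<N}\varphi_n(x)\psi_n(y)$. By \eqref{eq:edge}, the Gram matrix of $\psi_0,\dots,\psi_{N-1}$ on $J$ is at least $\frac12I$. Lemma~\ref{lem:kernel} and \eqref{eq:edge} therefore imply
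\[
\mathbf 1_J\varphi_n=(1+B+\mathcal E)\psi_n,\qquad \|\mathcal E\|_{\HS}\to0 ,
\]
for a map $\mathcal E:\mathcal H\to L^2(\mathbb R)$. Factor $1+B+\mathcal E=(1+B')(1+\Pi\mathcal E)$, where
\[
B'=\bigl(B+(1-\Pi)\mathcal E\bigr)(1+\Pi\mathcal E)^{-1},\qquad \|B'-B\|_{\HS}\to0 .
\]
The restriction of $\PP_{A,N}$ to $J^N$ then has density $\det(1+\Pi\mathcal E)\,\Omega(B')\Omega(0)$ on $\mathbb R^N$. Integrating it shows that $\det(1+\Pi\mathcal E)=\PP_{A,N}(J^N)\to1$. Finally,
\[
\|(\Omega(B')-\Omega(B))\Omega(0)\|_1\le\|\Omega(B')-\Omega(B)\|_2\to0 .
\]
In view of \eqref{eq:OmegaB}, this is the claim.

If $A$ has multiple eigenvalues, approximate it at fixed $M,N$ by matrices with distinct eigenvalues. By Lemma~\ref{lem:phi}(a) and \eqref{eq:roots}, $\sigma$ is continuous at $A$, so the approximants are admissible with $S+1$ in place of $S$. The polynomial $\mathcal U_L\tau_A$ is continuous in $A$, and the total variation norm is lower semicontinuous under weak convergence. The bound passes to the limit.
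\end{proof}

\subsection{From Hermite determinants to Gaussian variables}
\label{subs:gauss}

Part of the sum $\sigma^2$ may come from indices $k$ that grow with $N$, so we need a comparison that is uniform for $k\le L_0$. As in \cite{BD}, we obtain it by freezing the recurrence coefficients. Let $\bar\xi_k=\xi_k(X)-\int\xi_k\,\dif\QQ_N$.

\begin{lemma}
\label{lem:boson}
Fix $r$. For every monomial $F$ of degree at most $r$ in $\eta_1,\dots,\eta_{L_0}$,
\[
\|F(\bar\xi)-\mathcal U_LF\|_{L^2(\QQ_N)}\le N^{-1+o(1)} .
\]
\end{lemma}

\begin{proof}
Identify $H_\lambda$ with $\psi_{\lambda_1+N-1}\wedge\dots\wedge\psi_{\lambda_N}$. Let $e_{ab}$ be the operator that replaces $\psi_b$ by $\psi_a$; its norm is at most $1$. Let $\mathsf J$ be the Jacobi matrix of \eqref{eq:hermite}, and put $\mathsf T=2T_k(\mathsf J/(2\sqrt N))$. Multiplication by $\bar\xi_k$ is the operator
\[
\sum_{a,b}\mathsf T_{ab}\,\bigl(e_{ab}-\delta_{ab}\mathbf 1_{a<N}\bigr).
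\]
Suppose that $k\le L$ and $|\lambda|\le L$. The wedge product contains every index below $N-L$ and none above $N+L$, and $\mathsf T_{ab}=0$ for $|a-b|>k$. So only the $O(L^2)$ terms with $|a-N|,|b-N|\le2L$ act nontrivially.

These entries of $\mathsf T$ depend only on the entries of $\mathsf J$ within $3L$ of the index $N$. We may thus replace $\mathsf J/\sqrt N$ by a self-adjoint operator on $\ell^2(\mathbb Z)$ within $O(L/N)$ of $\mathsf S+\mathsf S^{-1}$, where $\mathsf S$ is the shift. The polynomial $T_k(\cdot/2)$ is bounded by an absolute constant on the $k^{-2}$-neighbourhood of $[-2,2]$. Cauchy's formula on the boundary of this neighbourhood and the resolvent identity give
\[
\mathsf T_{ab}=(\mathsf S^k+\mathsf S^{-k})_{ab}+O(L^5/N).
\]
By the Murnaghan--Nakayama rule, $\sum_a(e_{a+k,a}+e_{a,a+k})$ acts on these $H_\lambda$ as $p_k+k\,\partial/\partial p_k$ acts on $s_\lambda$. Hence, for $f$ in the span of the $s_\lambda$ with $|\lambda|\le L$,
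\[
\|\bar\xi_k\,\mathcal Uf-\mathcal U(\eta_kf)\|\le CL^7N^{-1}\|f\|,\qquad \|\bar\xi_k\,\mathcal Uf\|\le CL^2\|f\| .
\]
Multiplication by $\bar\xi_k$ or by $\eta_k$ raises $|\lambda|$ by at most $k$. Since $rL_0\le L$ for large $N$, we can iterate these bounds $r$ times, and $\mathcal UF=\mathcal U_LF$.
\end{proof}

\begin{lemma}
\label{lem:admissible}
Uniformly over admissible pairs,
\[
\dtv(\PP_{A,N},\QQ_N)-\dtv(\Gamma_{A,N},\Gamma_0)\to0 .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. In the definition of $\tau_A$, replace the variance $k(1-t^k)$ by $k$ for $k>K$, and the mean $m_k$ by $0$ for $k>L_0$. Call the resulting density $\tau'$. By \eqref{eq:inner},
\[
\|\tau_A-\tau'\|_2^2\le C\Bigl((1-\varepsilon)^K+\sum_{k>L_0}m_k^2/k\Bigr).
\]
By Lemma~\ref{lem:phi}(a), this is at most $\delta^2$ for a fixed large $K$ and all large $N$.

The function $\tau'$ depends only on $\eta_1,\dots,\eta_K$ and on $\sum_{K<k\le L_0}m_k\eta_k/k$. So it is a function of a vector $V(\eta)$ of $K+1$ linear forms in $\eta_1,\dots,\eta_{L_0}$ that are orthonormal in $L^2(\Gamma_0)$. As a function of $V$, it is the relative density of a normal law with bounded mean and variances in $[\varepsilon,1]$. These densities form a precompact subset of $L^2$ of the standard normal law on $\mathbb R^{K+1}$. Therefore
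\begin{equation}
\label{eq:polyapprox}
\|\tau_A-F(V)\|_2\le2\delta
\end{equation}
for a polynomial $F$ from a finite list that does not depend on $A$, $M$ or $N$.

The coefficients of $F(V(\eta))$ have absolute sum $N^{o(1)}$. Lemmas~\ref{lem:density} and~\ref{lem:boson} show that $\PP_{A,N}$ is within $2\delta+o(1)$ of $F(V(\bar\xi))\,\QQ_N$ in total variation norm.

The map $\mathcal U_L$ preserves expectations. By Lemma~\ref{lem:boson}, all joint moments of $V(\bar\xi)$ under $\QQ_N$ therefore converge to those of a standard normal vector. It follows that
\[
\int|F(V(\bar\xi))-1|\,\dif\QQ_N-\int|F(V)-1|\,\dif\Gamma_0\to0 .
\]
Together with \eqref{eq:polyapprox}, this shows that the two distances differ by at most $2\delta+o(1)$.
\end{proof}

\subsection{Removing the admissibility assumption}
\label{subs:general}

Corners of a GUE matrix are again GUE matrices, so $\dtv(\PP_{A,n},\QQ_n)$ is nondecreasing in $n$. We will decrease $n$ until the pair becomes admissible. The next lemma ensures that $n$ still tends to infinity.

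\begin{lemma}
\label{lem:start}
Fix $\theta>0$. Along any sequence with $N\to\infty$ and $\dtv(\PP_{A,N},\QQ_N)\le1-\theta$, we have $\sigma(A,n_0)\to0$ for $n_0=\lfloor\log N\rfloor$.
\end{lemma}

\begin{proof}
An event of $\PP_{A,N}$-probability at least $1-\theta/3$ must meet every event of $\QQ_N$-probability at least $1-\theta/3$. We use this for three statistics; constants may depend on $\theta$. Let $X^\circ$ be the traceless part of $X$. Under $\QQ_N$ we have, in probability,
\[
\|X^\circ\|_{\HS}=N+O(1),\qquad \tr X=O(\sqrt N),\qquad \|X\|=O(\sqrt N).
\]

Put $\bar a=\tr A/M$ and $b^2=\|A-\bar a\|_{\HS}^2/(M^2-1)$. Unitary invariance gives $\mathbb EX=\bar aI$ and $\operatorname{Cov}(X_{ij},X_{kl})=b^2(\delta_{il}\delta_{jk}-\delta_{ij}\delta_{kl}/M)$. Hence $\mathbb E\|X^\circ\|_{\HS}^2=(N^2-1)b^2$ and $\operatorname{Var}\tr X\le Nb^2$. The Poincar\'e inequality on $SU(M)$ has constant $C/M$ \cite[Section 4.4]{AGZ}, so
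\[
\operatorname{Var}\|X^\circ\|_{\HS}\le\frac CM\,\mathbb E\|(A-\bar a)U\|_{\HS}^2\le CNb^2 .
\]
Comparing the first two statistics, we find $b=1+O(N^{-1/2})$ and $\bar a=O(N^{-1/2})$. In particular, $\tr A^2=M^2(1+O(N^{-1/2}))$.

Let $e$ be a unit eigenvector of $A$ whose eigenvalue $a$ has $|a|=\|A\|$. Its normalized projection onto the range of $U$ is $f=\sqrt\nu\,e+\sqrt{1-\nu}\,f'$. Here $\nu$ has the law $\mathrm{Beta}(N,M-N)$, and $f'$ is a uniform unit vector in $e^\perp$. We have
\[
\|X\|\ge|f^*Af|\ge\nu|a|-|f'^*Af'|.
\]
The variable $f'^*Af'$ has bounded mean and variance, and $\nu\ge N/(2M)$ with probability tending to $1$. Comparing the third statistic gives $\|A\|\le CM/\sqrt N$.

Now compute the $m_k$ with $n_0$ in place of $N$. We get $m_1=\sqrt{n_0}\,\bar a\to0$ and $m_2=n_0(\tr A^2/M^2-1)\to0$. By \eqref{eq:roots}, $|m_k|\le Cn_0(C\sqrt{n_0/N})^{k-2}$ for $k\ge3$. The lemma follows.
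\end{proof}

Suppose that Theorem~\ref{thm:main} fails. Then along some sequence with $N\to\infty$, the two distances differ by at least some $\theta>0$. After passing to a subsequence, one of them is always at most $1-\theta$. Choose $\varepsilon<1/2$ and $S>1$ so that the right-hand side of \eqref{eq:affinity} is less than $\theta/2$ whenever $t\ge1-2\varepsilon$ or $\sigma\ge S-1$. By Lemma~\ref{lem:admissible}, it suffices to show that $(A,N)$ is eventually admissible.

If the Gaussian distance is at most $1-\theta$, this is immediate from \eqref{eq:affinity}. Otherwise $\dtv(\PP_{A,N},\QQ_N)\le1-\theta$. Let $n\le N$ be the largest integer for which $(A,n)$ is admissible. By Lemma~\ref{lem:start} it exists for large $N$, and $n\to\infty$. Lemma~\ref{lem:phi}(a), with the $m_k$ computed at size $n$, gives
\[
\sigma(A,n+1)^2=\sum_k(1+1/n)^k\,m_k^2/k=\sigma(A,n)^2+o(1).
\]
So if $n<N$ and $N$ is large, then $n/M\ge1-2\varepsilon$ or $\sigma(A,n)\ge S-1$. In either case, Lemma~\ref{lem:admissible} at size $n$ and \eqref{eq:affinity} give
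\[
\dtv(\PP_{A,N},\QQ_N)\ge\dtv(\PP_{A,n},\QQ_n)\ge1-\theta/2-o(1),
\]
a contradiction. Hence $n=N$ for large $N$, and Theorem~\ref{thm:main} is proved. \qed

\section{Corollaries and special cases of Theorem \ref{thm:main}}
\label{sec:cor}

In this section $N\to\infty$, and $M$ and $A$ may depend on $N$ arbitrarily unless stated otherwise. We set $\erf(\infty)=1$.

\subsection{The criterion}

\begin{cor}
\label{cor:criterion}
Write $\delta_N=\dtv(\PP_{A,N},\QQ_N)$.
\begin{enumerate}
\item[(a)] If $t\to0$, then $\delta_N=\erf(\sigma/\sqrt8)+o(1)$.
\item[(b)] $\delta_N\to0$ if and only if $t\to0$ and $\sigma\to0$.
\item[(c)] $\delta_N\to1$ if and only if $\sigma+(1-t)^{-1}\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
By Pinsker's inequality, replacing the variances $k(1-t^k)$ by $k$ changes $\Gamma_{A,N}$ by $O(t)$ in total variation. The resulting measure is at distance $\dtv(\mathcal N(\sigma,1),\mathcal N(0,1))=\erf(\sigma/\sqrt8)$ from $\Gamma_0$. This proves (a) and sufficiency in (b). Inequality \eqref{eq:affinity} gives necessity in (b) and sufficiency in (c). Finally, if $\sigma+(1-t)^{-1}$ is bounded along a subsequence, then so is $\|\tau_A\|_2$. The Paley--Zygmund inequality then keeps the Gaussian distance away from $1$.
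\end{proof}

\subsection{A hierarchy of thresholds}

\begin{cor}
\label{cor:hierarchy}
Fix $k\ge3$ and $\mu\ne0$. Suppose that $\|A\|=O(\sqrt M)$, and that the empirical spectral measure of $A/\sqrt M$ has the same first $k-1$ moments as the semicircle law on $[-2,2]$. Suppose also that the difference of the $k$-th moments tends to $\mu$. Then
\[
\dtv(\PP_{A,N},\QQ_N)=\erf\Biggl(|\mu|\sqrt{\frac{N^k}{8k\,M^{k-2}}}\Biggr)+o(1).
\]
\end{cor}

\begin{proof}
The polynomial $2T_j(x/2)$ is monic of degree $j$, so $\xi_j(A)=0$ for $j<k$ and $\xi_k(A)=M(\mu+o(1))$. Also $|\xi_j(A)|\le MC^j$ for all $j$. By passing to subsequences, we may assume that $t^kM^2$ is bounded or tends to infinity. In the first case $t\to0$ and $\sigma^2=t^kM^2\mu^2/k+o(1)$, so Corollary~\ref{cor:criterion}(a) applies. In the second case $\sigma\to\infty$, and both sides tend to $1$.
\end{proof}

Every $k\ge3$ occurs. Start from the Gauss quadrature of the semicircle law with $k+1$ nodes, and replace its weights by nearby rational ones. By the inverse function theorem, the nodes can then be moved so that the first $k-1$ moments are correct and the $k$-th is not. Thus a matrix with only $k+1$ distinct eigenvalues can have corners indistinguishable from the GUE throughout the range $1\ll N\ll M^{1-2/k}$.

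\subsection{The zero-mean Jacobi ensemble}

Let $\alpha,\beta\ge0$ be integers. Put $c_\alpha=1+\alpha/N$, $c_\beta=1+\beta/N$ and $M=N(c_\alpha+c_\beta)$. Take
\[
q=\sqrt{Mc_\beta/c_\alpha},\qquad p=-\sqrt{Mc_\alpha/c_\beta}.
\]
Let $\mathbf J$ be the law with density proportional to $\det(X-p)^\alpha\det(q-X)^\beta$ on matrices with spectrum in $[p,q]$. Up to scaling, this is the zero-mean ensemble of \cite{Sus}.

\begin{cor}
If $c_\alpha=c_\beta$, then
\[
\dtv(\mathbf J,\QQ_N)=\erf\Bigl(\frac{N}{8\sqrt2\,c_\alpha}\Bigr)+o(1).
\]
If $c_\alpha/c_\beta$ tends to a finite positive limit other than $1$, then
\[
\dtv(\mathbf J,\QQ_N)=\erf\Biggl(\frac{N\,|c_\alpha-c_\beta|}{\sqrt{24\,c_\alpha c_\beta(c_\alpha+c_\beta)}}\Biggr)+o(1).
\]
\end{cor}

\begin{proof}
We have $\mathbf J=\PP_{A,N}$, where $A$ has $N+\alpha$ eigenvalues $q$ and $N+\beta$ eigenvalues $p$ \cite{Col}. The first four moments of $A/\sqrt M$ are $0$, $1$, $\mu_3$ and $\mu_3^2+1$, where $\mu_3=(c_\beta-c_\alpha)/\sqrt{c_\alpha c_\beta}$. Those of the semicircle law are $0,1,0,2$. Apply Corollary~\ref{cor:hierarchy} with $k=4$ and $k=3$, respectively.
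\end{proof}

The term-by-term Gaussian limit of \cite{Sus} needs only $c_\alpha=c_\beta\to\infty$. For integer parameters and $N\to\infty$, it holds in total variation exactly when $c_\alpha/N\to\infty$.

\subsection{Wishart matrices with real weights}

\begin{cor}
Let $z_1,\dots,z_r$ be independent standard Gaussian vectors in $\mathbb C^N$. Let $b_1,\dots,b_r$ be real numbers with $\sum b_j^2=1$, and let $\mathbf W$ be the law of $\sum_jb_j(z_jz_j^*-I)$. Uniformly in $r$ and in the weights,
\[
\dtv(\mathbf W,\QQ_N)=\erf\sqrt{\frac18\sum_{k\ge3}\frac{N^k}k\Bigl(\sum_jb_j^k\Bigr)^2}+o(1).
\]
\end{cor}

\begin{proof}
Fix $N$ and the weights. Take $A=M\operatorname{diag}(b_1,\dots,b_r,0,\dots,0)-(\sum_jb_j)I$ and let $M\to\infty$. The top $r\times N$ block $Z$ of $\sqrt M\,U$ has density proportional to $\det(I-Z^*Z/M)^{M-N-r}$ on $\{Z^*Z<M\}$ \cite{Col}. This density converges to the Gaussian one in $L^1$, so $\PP_{A,N}\to\mathbf W$ in total variation.

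By \eqref{eq:roots}, $m_1=0$, $m_2\to0$, and $m_k\to N^{k/2}\sum_jb_j^k$ for $k\ge3$. Hence $\sigma^2$ tends to the series in the statement. This follows from dominated convergence if $\sqrt N\max|b_j|<1$. Otherwise the series diverges, and it follows from Fatou's lemma. Now choose $M$ large enough for each $N$ and apply Corollary~\ref{cor:criterion}(a).
\end{proof}

For equal weights and $r\sim cN^3$ the limit is $\erf(1/\sqrt{24c})$. This is the complex counterpart of the profile in \cite{RR}.

\section{Proof of Theorem \ref{thm:pair}}
\label{sec:pair}

Both $(A,N)$ and $(A',N)$ are admissible. Fix $\delta>0$ and repeat the proof of Lemma~\ref{lem:admissible} with a vector $V$ of $K+2$ orthonormal linear forms. Choose them so that their span contains $\eta_1,\dots,\eta_K$ and the sums $\sum_{K<k\le L_0}m_k\eta_k/k$ for both matrices. We obtain polynomials $F,F'$ from a fixed finite list that satisfy \eqref{eq:polyapprox} for $\tau_A$ and $\tau_{A'}$.

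By Lemmas~\ref{lem:density} and~\ref{lem:boson}, the signed measure $\PP_{A,N}-\PP_{A',N}$ is within $4\delta+o(1)$ of $(F-F')(V(\bar\xi))\,\QQ_N$ in total variation norm. The moments of $V(\bar\xi)$ converge as before. Letting $N\to\infty$ and then $\delta\to0$, we find
\[
\dtv(\PP_{A,N},\PP_{A',N})=\dtv(\Gamma_{A,N},\Gamma_{A',N})+o(1).
\]
The two Gaussian measures have the same variances $k(1-t^k)$, and their means differ by $t^{k/2}(\xi_k(A)-\xi_k(A'))$. Their distance is the expression in the theorem. \qed

\section{Conclusion and open problems}
\label{sec:concl}

For large $N$, the distance from a corner to the GUE is governed by the ratio $N/M$ and the numbers $m_k$, whatever the spectrum.

\paragraph{Structural interpretation.}
Viewed as a symmetric function, the Gaussian density is
\[
\tau_A=\exp\sum_k\Bigl(\frac{m_kp_k}k-\frac{t^kp_k^2}{2k}\Bigr).
\]
By Lemma~\ref{lem:giambelli}, its Schur coefficients are minors of a single matrix indexed by hooks. This is why an estimate for the two-variable kernel controls the density of all $N$ eigenvalues. The hypergeometric weight of \cite{Sus} enters through \eqref{eq:Thook}, where it damps a hook of size $k$ by about $t^{k/2}$. A macroscopic defect in the $k$-th moment has $\xi_k(A)\asymp M$. It becomes visible when $Mt^{k/2}\asymp1$, that is, when $N\asymp M^{1-2/k}$.

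\paragraph{Open problems.}
\begin{enumerate}
\item Does an analogue of Theorem~\ref{thm:main} hold for real symmetric matrices? Our proof uses the determinantal structure of the complex case.
\item What is $\dtv(\PP_{A,N},\PP_{A',N})$ when the two spectra are close to each other but $\sigma$ is unbounded? Theorem~\ref{thm:pair} does not cover this case.
\item What is the optimal rate in Theorem~\ref{thm:main}?
\end{enumerate}

\end{document}
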